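# Prime-Power Gains and the Limits of Steiner-Like Task Allocation in Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a master node that assigns all $d$-tuples of $n$ files to $N$ workers, each of which receives at most $n/x$ files. The packing bound gives $N\ge x^d$, and the Interweaved Clique design of Maheri, Namboodiri and Elia guarantees the gain $x$ with about $(4ex)^d$ workers. We ask when $O(x^d)$ workers suffice, for fixed $x>1$ and growing $d$. If $x$ is a prime power, affine geometries achieve this, and no two workers share more files than independent sets would. Our main result is a converse for every other real $x$: if any two workers share at most $\varepsilon n$ files more than independent sets would, then $N=\Omega(\min\{d,\log(1/\varepsilon)\}\,x^d)$. For $\varepsilon=e^{-d}$, the optimal ratio $N/x^d$ is thus at most $2$ at prime powers and of order between $d$ and $d^2$ elsewhere. With no restriction on overlaps, we show that the limiting optimal ratio is at least $x/(x-1)$, with equality exactly at prime powers. For $1<x<2$, we show that the ratio tends to infinity whenever the number of workers able to compute a random task has subexponential moments.

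**Index Terms:** Distributed Computing, Task Allocation, Covering Designs, Steiner Systems, Finite Geometry, Matroids.

## I. Introduction

Many distributed computations require one subfunction to be evaluated on each $d$-tuple of a library of $n$ files. Maheri, Namboodiri and Elia [1], [2] studied how to divide these tasks among $N$ workers while keeping small the largest number $\pi$ of files sent to a worker. They take Steiner systems as the ideal allocation. Since these rarely exist, they propose the Interweaved Clique (IC) design, which achieves $\pi\le 4e\,n/N^{1/d}$ for $N\le(\frac{9}{10}\sqrt{n/d})^d$, against the packing bound $\pi\ge n/N^{1/d}$. A constant factor in $\pi$ is an exponential factor in $N$, so these results determine the number of workers needed for a gain $x=n/\pi$ only up to $(4e)^d$.

The underlying objects are covering designs. Their standard lower bound is due to Schönheim [3], and Horsley and Singh [4] refined it for large blocks. For fixed $x$ and large $n$, these bounds are $O(x^d)$. Hyperplanes of finite geometries attain that order when $x$ is a prime power [4], [5], and Frankl and Füredi [6] studied their extremal role in the dual setting of intersecting families. For general $x$, random coverings [7] lose a factor polynomial in $d$.

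We show that a polynomial loss is unavoidable at every gain other than a prime power, provided that the overlaps between workers are exponentially close to the minimum. No symmetry or algebraic structure is assumed. The proof extracts dense matroids from an efficient allocation, and the Growth Rate Theorem of Geelen, Kung and Whittle [8] then supplies a finite field. We also prove two weaker converses that allow arbitrary overlaps.

*Notations:* We write $[n]=\{1,\dots,n\}$, $\mathbf A_{n,d}=\binom{[n]}{d}$, $X+b=X\cup\{b\}$ and $X-b=X\setminus\{b\}$. The uniform probability measure on $[n]$ is $\mu$. The real number $x>1$ is fixed, and $\rho=1/x$. Asymptotic notation refers to $d\to\infty$, and implied constants may depend on $x$.

## II. System Model and Problem Statement

As in [1], the master partitions $\mathbf A_{n,d}$ into task sets $\mathbf\Phi_1,\dots,\mathbf\Phi_N$. It sends worker $b$ a set $B_b\subseteq[n]$ containing every file used by $\mathbf\Phi_b$. The communication and computation costs are
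$$\pi=\max_b|B_b|,\qquad \delta=\frac{\max_b|\mathbf\Phi_b|}{\lceil\binom nd/N\rceil}.$$
Our converses hold for every $n$ and every $\delta$, so only the sets $B_b$ matter.

**Definition 1 (Placement).** A *$(d,x)$-placement* is a family $B_1,\dots,B_N\subseteq[n]$ with $|B_b|\le n/x$, such that every set of at most $d$ files lies in some $B_b$. Its *redundancy* is $R=N/x^d$.

For a set or tuple $X$ of workers, let
$$B_X=\bigcap_{b\in X}B_b,\qquad p(X)=\mu(B_X),\qquad p(b\mid X)=\frac{p(X+b)}{p(X)}.$$

**Definition 2 (Excess Overlap).** A placement has *excess overlap at most $\varepsilon$* if $p(\{a,b\})\le p(a)p(b)+\varepsilon$ for all $a\ne b$.

The variance of $\sum_b\mathbf 1_{B_b}$ is nonnegative, which forces $\varepsilon\ge-1/(4(N-1))$. Thus $\varepsilon=0$ is essentially the least possible overlap.

### A. The Combinatorial Perspective: Derived Coverings

The following is the usual step behind Schönheim's bound.

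**Lemma 1.** *A $(d,x)$-placement with $N$ workers has a subfamily of at most $N/x$ workers that is a $(d-1,x)$-placement.*

*Proof:* Some file is held by at most $N/x$ workers. Take those workers. ∎

In particular, $R\ge1$. Let $R_d^\star(x)$ be the least redundancy of a $(d,x)$-placement, over all $n$. By Lemma 1 it is nondecreasing in $d$, so it has a limit $R_\infty^\star(x)\in[1,\infty]$.

## III. Main Results

The main result is part (b) below. Parts (a) and (c) are standard constructions, included to show how sharp it is.

**Theorem 1 (Dichotomy for Small Overlap).** *Let $x>1$, $d\ge1$ and $0<\varepsilon\le1/2$.*

*(a) If $x$ is a prime power, there is a $(d,x)$-placement with excess overlap at most $0$ and $R<x/(x-1)$, which admits $\delta=1$.*

*(b) If $x$ is not a prime power, there is $c>0$, depending only on $x$, such that every $(d,x)$-placement with excess overlap at most $\varepsilon$ satisfies*
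$$N\ge c\,\min\{d,\ln(1/\varepsilon)\}\,x^d .$$

*(c) For every $x$, there is a $(d,x)$-placement with excess overlap at most $\varepsilon$ and $N=O(d\ln(d/\varepsilon)\,x^d)$.*

*Proof:* Parts (a) and (c) are proved in Section IV, and part (b) in Section V. ∎

The next two results, proved in Section VI, place no condition on overlaps.

**Theorem 2 (Arbitrary Placements).** *For every $x>1$, we have $R_\infty^\star(x)\ge x/(x-1)$. Equality holds if and only if $x$ is a prime power.*

Let $Z$ be the number of workers that hold all of $d$ independent uniformly random files.

**Theorem 3 (Gains Below Two).** *Let $1<x<2$. If a sequence of $(d,x)$-placements with $d\to\infty$ satisfies $\mathbb E Z^k=e^{o(d)}$ for every fixed $k$, then $R\to\infty$. This fails for $x=2$.*

## IV. Achievable Schemes

Replacing each file by $m$ copies changes neither the gain, the redundancy nor the excess overlap. Each scheme below therefore exists for arbitrarily large $n$, and in particular within the parameter range of [1].

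### A. Case 1: Prime-Power Gain

Let $x=q$. Take the points of $\mathbb F_q^d$ as files and its $q+q^2+\dots+q^d$ affine hyperplanes as workers [5]. Any $d$ points lie on a hyperplane, and two hyperplanes share a fraction $0$ or $q^{-2}$ of the points.

Split each task equally among the hyperplanes containing it. By symmetry, every worker receives load $\binom nd/N$. Integrality of bipartite flows then gives an assignment with $\delta=1$. This proves Theorem 1(a).

Here $Z$ is at most the size of the kernel of a uniformly random $(d-1)\times d$ matrix over $\mathbb F_q$. There are at most $q^{i(d+k)}$ $k$-tuples of vectors of rank $i$, so
$$\mathbb EZ^k\le\sum_{i=0}^kq^{i(d+k)}q^{-i(d-1)}.$$
This is bounded in $d$, which gives the last assertion of Theorem 3.

### B. Case 2: General Gain

Let $A$ be a large constant depending on $x$, and put
$$n=\lceil(Ad/\varepsilon)^4\rceil,\qquad N=\lceil2x^d(d\ln n+2)\rceil,\qquad \tau=\frac{\varepsilon}{3xd}.$$
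Give each file to each worker independently with probability $\rho'=\rho(1-\frac1{2d})$. Since $\rho'^d\ge\rho^d/2$, some task is uncovered with probability at most $n^de^{-N\rho^d/2}\le e^{-2}$.

By Hoeffding's inequality, all the numbers $p(b)$ and $p(\{a,b\})$ are within $\tau$ of their means, except with probability at most $2N^2e^{-2n\tau^2}$. This is below $1/2$ for large $A$, because $n\tau^2\ge A^2\sqrt n/(9x^2)$ and $\ln N=O(\sqrt n)$. Then $p(b)\le\rho$, and the excess overlap is at most $3\tau\le\varepsilon$. This proves Theorem 1(c).

### C. Integer Gain with Large Overlap

The Cartesian products $B_b\times B'_{b'}$ of a $(d,x)$-placement and a $(d,x')$-placement form a $(d,xx')$-placement. Hence $R_\infty^\star(x)<\infty$ for every integer $x\ge2$. For example, $R^\star_\infty(6)\le3$. So the dependence on overlap cannot be removed from Theorem 1(b).

## V. A Lower Bound for Small Overlap

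Suppose that no constant $c$ as in Theorem 1(b) exists for the gain $x$. We show that $x$ is a prime power.

There is a sequence of placements with $R/m\to0$, where $m=\min\{d,\ln(1/\varepsilon)\}$. Since $R\ge1$, we have $m\to\infty$. Use Lemma 1 to reduce the degree to $d'=\lfloor m/(1+\ln x)\rfloor$. The redundancy remains $o(d')$, and the number of workers is eventually at most $e^{d'}x^{d'}\le1/\varepsilon$. After renaming, we may assume
$$d\to\infty,\qquad R=o(d),\qquad \varepsilon\le1/N. \tag{1}$$
Throughout this section $d$ is large. Put
$$K=\lceil4xR\rceil,\qquad \eta=\frac1{d^2}\Big(\frac{1-\rho}{2}\Big)^K,\qquad L=\frac{4}{\eta^2(\rho/2)^K}.$$
Then $K=o(d)$, and both $1/\eta$ and $L$ are $e^{o(d)}$.

### A. Few Workers Are Biased

A worker $b$ is *biased by* a set $Y$ of workers if $p(Y)>0$ and $|p(b\mid Y)-p(b)|>\eta$. We use a second-moment estimate familiar from pairwise independent sampling [9].

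**Lemma 2.** *At most $4/(\eta^2p(Y))$ workers are biased by $Y$.*

*Proof:* Let $F$ consist of the workers biased in one fixed direction, and let $h=\sum_{b\in F}(\mathbf 1_{B_b}-p(b))$. By (1), $\mathbb Eh^2\le|F|+\varepsilon|F|^2\le2|F|$. Restricting to $B_Y$ and applying Cauchy–Schwarz gives $\mathbb Eh^2\ge p(Y)\eta^2|F|^2$. Add the resulting bounds for the two directions. ∎

Call $b$ *heavy* if $p(b)\ge\rho(1-d^{-1/2})$. A set $X$ of heavy workers is *free* if no $b\in X$ is biased by a subset of $X-b$. Subsets of free sets are free. If $X$ is free and $|X|\le K$, adding its members one at a time gives
$$(\rho/2)^{|X|}\le p(X)\le(\rho+\eta)^{|X|},\qquad \Big|p(X)-\prod_{b\in X}p(b)\Big|\le K\eta. \tag{2}$$
Such a set biases at most $L$ workers. Moreover, by inclusion–exclusion, the fraction of files held by none of its members is at least
$$(1-\rho)^K-2^KK\eta>0. \tag{3}$$

### B. Covering Forces Many Dependencies

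**Lemma 3.** *There are an integer $k$ with $2\le k<K$ and a family $\mathcal D$ of at least $e^{-o(d)}\binom Nk$ sets of $k+1$ heavy workers, with the following properties. Every proper subset of a member is free, and*
$$p(a\mid X-a)=1-o(1) \tag{4}$$
*uniformly over $a\in X\in\mathcal D$. Each set of $k$ workers lies in at most $L$ members of $\mathcal D$.*

*Proof:* Draw $d-1$ independent uniform files, and let $U$ be the set of workers holding all of them. Then $\Pr(X\subseteq U)=p(X)^{d-1}$ and $\mathbb E|U|\le xR$. Hence $\Pr(|U|>K)\le1/4$. The probability that $U$ contains a worker that is not heavy is at most $xR(1-d^{-1/2})^{d-1}=o(1)$.

By the covering property, every file is held by a member of $U$. By (3), with probability at least $1/2$, the set $U$ therefore contains a minimal non-free set of at most $K$ heavy workers. Singletons are free. So for some $1\le k<K$, the family $\mathcal C$ of minimal non-free sets of $k+1$ heavy workers satisfies
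$$\sum_{X\in\mathcal C}p(X)^{d-1}\ge\frac1{2K}. \tag{5}$$

By minimality, each $X\in\mathcal C$ has a member $b_X$ biased by the free set $X-b_X$. Thus $|\mathcal C|\le L\binom Nk$. By (2),
$$\binom Nk\,p(X-b_X)^{d-1}\le\frac{(xR)^k}{k!}(1+x\eta)^{Kd}\le2e^K. \tag{6}$$
Define $\xi$ by $(1-\xi)^{d-1}=1/(8KLe^K)$, so that $\xi=o(1)$. By (6), the sets with $p(b_X\mid X-b_X)<1-\xi$ contribute at most $1/(4K)$ to (5). Let $\mathcal D$ consist of the others. Using (6) again,
$$|\mathcal D|\ge\frac1{8Ke^K}\binom Nk .$$

Now let $X\in\mathcal D$, $b=b_X$, $a\in X-b$ and $Y=X-a-b$. Both $Y+a$ and $Y+b$ are free, so
$$p(a\mid X-a)=p(b\mid X-b)\,\frac{p(a\mid Y)}{p(b\mid Y)}=1-o(1).$$
This proves (4). Every member of $X$ is consequently biased by the others, so each $k$-set has at most $L$ extensions in $\mathcal D$. Finally, $k\ne1$, because distinct heavy workers satisfy $p(b\mid\{a\})\le\rho+o(1)$ by (1). ∎

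### C. From Dependencies to Dense Matroids

Let $\mathcal M_x$ be the class of matroids whose ground set $V$ carries a random subset $S$ with
$$\Pr(I\subseteq S)=x^{-\operatorname{rk}(I)}\quad\text{for all }I\subseteq V. \tag{7}$$
For matroid terminology, see [10].

**Lemma 4.** *For every $r\ge1$, the class $\mathcal M_x$ contains a simple matroid with $r^3$ elements and rank at most $3r$.*

*Proof:* Fix $r$.

*Step 1 – Triangles.* By averaging, some set $X_0$ of $k-2$ workers lies in at least $|\mathcal D|/\binom N{k-2}\ge N^2e^{-o(d)}$ members of $\mathcal D$. It is free, so $p(X_0)=e^{-o(d)}$. Call an ordered triple $(a,b,u)$ a *triangle* if $X_0\cup\{a,b,u\}\in\mathcal D$.

By Cauchy–Schwarz, there are at least $N^3e^{-o(d)}$ tuples $(a,b,u,g,z)$ in which $(a,b,u)$ and $(u,g,z)$ are triangles. Each $(a,b,g)$ extends to at most $L^2$ of them. Hence the set $\mathcal G\subseteq[N]^3$ of triples that extend has density $\gamma=e^{-o(d)}$. Fix one extension for each triple in $\mathcal G$.

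*Step 2 – Boxes.* A *box* is a list of $3r$ *generators*
$$a_1,\dots,a_r,\quad b_1,\dots,b_r,\quad g_1,\dots,g_r$$
with $(a_i,b_j,g_l)\in\mathcal G$ for all $i,j,l$. Applying Jensen's inequality once in each coordinate, as in Erdős's box argument [11], gives at least $\gamma^{r^3}N^{3r}=N^{3r}e^{-o(d)}$ boxes.

Append to each box the chosen extensions $u_{ijl},z_{ijl}$. This gives a list of heavy workers, possibly with repetitions, indexed by a fixed set $V$ of size $3r+2r^3$. For $I\subseteq V$, let $\hat p(I)$ be the fraction of $B_{X_0}$ held by all workers indexed by $I$. Given an ordering of $V$, call a position *biased* if its worker is biased by $X_0$ together with the earlier workers.

*Step 3 – Choosing a typical box.* First order the generators as displayed, and discard each box having a biased generator. At the first such generator, the conditioning set has measure at least $(\rho/2)^{K+3r}$. By Lemma 2, at most $N^{3r-1}e^{o(d)}$ boxes are discarded.

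In each remaining box, the generators jointly hold a fraction $\rho^{3r}+o(1)$ of $B_{X_0}$. By (4), intersecting with each $u_{ijl}$ and then each $z_{ijl}$ removes a fraction $o(1)$. Therefore
$$\hat p(V)=\rho^{3r}+o(1). \tag{8}$$

Next discard each remaining box for which some ordering of $V$ has fewer than $3r$ unbiased positions. There are boundedly many orderings and sets of positions. An unbiased position can be filled in at most $N$ ways. By (8) and Lemma 2, a biased position can be filled in at most $e^{o(d)}$ ways. So again at most $N^{3r-1}e^{o(d)}$ boxes are discarded.

Since $N\ge x^d$, some box survives. For any ordering of $V$, write its $\hat p(V)$ as a product of successive conditional probabilities. At least $3r$ factors are $\rho+o(1)$. By (8), exactly $3r$ are, and all other factors are $1-o(1)$.

*Step 4 – The limit.* Choose a uniform file in $B_{X_0}$, and record the indices in $V$ whose workers hold it. Along a subsequence, this random set converges in law to some $S$. Define $\operatorname{rk}$ by (7).

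We have $\operatorname{rk}(\emptyset)=0$, and by Step 3, adding an element increases $\operatorname{rk}$ by $0$ or $1$. If $\operatorname{rk}(I+v)=\operatorname{rk}(I+v')=\operatorname{rk}(I)$, then $I\subseteq S$ almost surely implies $v,v'\in S$, so $\operatorname{rk}(I+v+v')=\operatorname{rk}(I)$. These are Whitney's rank axioms. We obtain a matroid in $\mathcal M_x$ in which the generators form a basis.

By (4), each element of a triangle is spanned by the other two. Consequently each element of $\{a_i,b_j,g_l,z_{ijl}\}$ is spanned by the other three. This set is therefore the fundamental circuit of $z_{ijl}$. Different triples $(i,j,l)$ use different sets of basis elements, so the $r^3$ elements $z_{ijl}$ are pairwise nonparallel nonloops. Restrict the matroid to them. ∎

### D. Proof of Theorem 1(b)

We use the following consequence of the Growth Rate Theorem [8].

> Suppose that a minor-closed class of matroids omits some simple rank-two matroid. Then either its simple members of rank $s$ have $O(s^2)$ elements, or it contains all $\mathbb F_q$-representable matroids for some prime power $q$.

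The class $\mathcal M_x$ is minor-closed. To delete $v$, ignore it, and to contract $v$, condition on $v\in S$. For $M\in\mathcal M_x$, inclusion–exclusion gives
$$0\le\Pr(S=\emptyset)=\sum_{I\subseteq V}(-1)^{|I|}x^{-\operatorname{rk}(I)}=x^{-\operatorname{rk}(V)}\chi_M(x), \tag{9}$$
where $\chi_M$ is the characteristic polynomial. This is the computation behind the critical theorem of Crapo and Rota [12].

The line with $\ell$ points has $\chi(x)=(x-1)(x-\ell+1)$, so (9) excludes it when $\ell>x+1$. Lemma 4 excludes the quadratic alternative. Hence $\mathcal M_x$ contains all projective geometries over some $\mathbb F_q$. For these, (9) reads
$$\prod_{i=0}^{s-1}(x-q^i)\ge0\qquad\text{for every }s\ge1.$$
If $q^j<x<q^{j+1}$ for some $j\ge0$, the product with $s=j+2$ is negative. Thus $x$ is a power of $q$. ∎

## VI. Proofs of Theorems 2 and 3

### A. Local Limits

A *configuration* is a random subset $S$ of a finite set $V$. Its *outcomes* are its values of positive probability, and we write $P(I)=\Pr(I\subseteq S)$. It is *$t$-wise intersecting* if $V\ne\emptyset$ and any $t$ outcomes, not necessarily distinct, have a common element. In that case its restriction to any outcome is $(t-1)$-wise intersecting.

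The *law* of a tuple $w\in[N]^V$ is the law of $\{v:s\in B_{w_v}\}$ for a uniform file $s$. Given a sequence of placements, call $S$ *frequent* if $P(V)>0$ and, along a subsequence, there are families $\mathcal W\subseteq[N]^V$ such that

- $|\mathcal W|\ge P(V)^{-d}e^{-o(d)}$, and
- the laws of the members of $\mathcal W$ converge uniformly to that of $S$.

Rounding probabilities to multiples of $1/d$ divides the tuples of bounded length into polynomially many classes. We can therefore arrange uniform convergence of laws, along a subsequence, at the cost of a factor $e^{o(d)}$.

**Lemma 5.** *Suppose that $d\to\infty$ and $R\le R_0$. For every $t$, there is a frequent $t$-wise intersecting configuration with $|V|\le R_0x^t$ and*
$$P(\{v\})=\rho,\qquad P(\{v,v'\})\ge\rho^2\quad\text{for all }v,v'\in V. \tag{10}$$

*Proof:* Let $U$ be the set of workers holding $d-t$ independent uniform files. It is a $(t,x)$-placement, and $\mathbb E|U|\le R_0x^t$. As $|U|$ is an integer, $|U|\le R_0x^t$ with probability bounded away from zero.

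For $j=1,2$, the expected number of $j$-sets $X\subseteq U$ with $p(X)<\rho^j(1-d^{-1/2})$ is at most $(R_0x^t)^j(1-d^{-1/2})^{d-t}=o(1)$. Consider the values of $U$ that have size at most $R_0x^t$ and contain no such $X$, listed as tuples. One class $\mathcal W$ of them satisfies $\sum_{w\in\mathcal W}p(w)^{d-t}\ge e^{-o(d)}$. Let $S$ be a limit of their laws.

Since $|\mathcal W|\le N^{|V|}=e^{O(d)}$, we have $P(V)>0$, and $S$ is frequent. Each outcome of $S$ is realized by a file for large $d$, so $S$ is $t$-wise intersecting. Property (10) holds by the choice of $U$. ∎

### B. Proof of Theorem 2

Put $m_0=1$ and $m_t=\lceil xm_{t-1}\rceil+1$. We claim that a $t$-wise intersecting configuration satisfying (10) has $M=|V|\ge m_t$.

By induction, $m_{t-1}\le|S|\le M$. By (10), $|S|$ has mean $\rho M$ and variance at least $\rho(1-\rho)M$. Hence
$$0\le\mathbb E\big[(|S|-m_{t-1})(M-|S|)\big]\le(1-\rho)M(\rho M-m_{t-1}-\rho). \tag{11}$$
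This gives $M\ge xm_{t-1}+1$, proving the claim. If $M=xm_{t-1}+1$, then the events $v\in S$ are pairwise independent, and every outcome has size $m_{t-1}$ or $M$.

By Lemma 5,
$$R_\infty^\star(x)\ge\lim_{t\to\infty}\frac{m_t}{x^t}\ge\sum_{j\ge0}x^{-j}=\frac x{x-1}.$$
Section IV-A gives equality at prime powers.

Conversely, suppose that equality holds. Then $m_1=x+1$, so $x=q$ is an integer and $m_t=1+q+\dots+q^t$. We may assume $q\ge3$. Lemma 5 gives a 3-wise intersecting configuration with $M\le q^4/(q-1)<m_3+1$, and so $M=m_3$.

Call its outcomes of size $m_2$ *planes*, and call the intersections of two distinct planes *lines*. The equality case of (11), applied to a plane, shows that lines have $q+1$ points. Applied to a line, it shows that every plane contains that line or meets it in exactly one point.

By pairwise independence, $\mathbb E[\mathbf 1_S\mathbf 1_S^{\mathsf T}]=\rho(1-\rho)I+\rho^2J$, where $J$ is the all-ones matrix. This matrix is nonsingular, so the outcomes span $\mathbb R^V$. Since $\mathbb E\mathbf 1_S=\rho\mathbf 1_V$, the planes alone span it. The planes are also linearly independent, because their Gram matrix is $(m_2-m_1)I+m_1J$.

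There are thus exactly $M$ planes, of equal size and with equal pairwise intersections. By Ryser's theorem [13], they form a symmetric $2$-$(m_3,m_2,m_1)$ design. In particular, any two points lie on a line. That line is the intersection of all planes through the two points, and it meets every plane.

The Dembowski–Wagner theorem [14] states that a symmetric $2$-$(v,k,\lambda)$ design with $\lambda>1$ and $k<v-1$, in which every such line meets every block, consists of the points and hyperplanes of a projective space over a finite field. Our lines have $q+1$ points, so $q$ is a prime power. ∎

### C. Proof of Theorem 3

Let $\mathcal F$ be a family of tuples of fixed length $\ell$, and let $E$ be a set of files with $\mu(E)$ bounded away from zero. Let $\bar f$ be the average of $\mu(B_w\mid E)$ over $w\in\mathcal F$. Two applications of Jensen's inequality give
$$\mathbb EZ^{k\ell}\ge\sum_{w^1,\dots,w^k\in\mathcal F}\mu(B_{w^1}\cap\dots\cap B_{w^k})^d\ge|\mathcal F|^k\big(\mu(E)\bar f^{\,k}\big)^d .$$
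The left side is $e^{o(d)}$ for every fixed $k$. Taking roots and letting $k$ grow yields
$$|\mathcal F|^{1/d}\,\bar f\le1+o(1). \tag{12}$$

Call the complement of an outcome a *missing set*. Part (iii) of the next lemma is a counting version of the copy construction of Zhang and Yeung [15].

**Lemma 6.** *Under the moment assumption of Theorem 3, let $S$ be a frequent configuration on $V$.*

*(i) Every restriction of $S$ is frequent.*

*(ii) For $X\subseteq V$, $v\notin X$ and every possible value $\sigma$ of $S\cap X$,*
$$\Pr(v\in S\mid S\cap X=\sigma)\le\Pr(v\in S\mid X\subseteq S).$$

*(iii) Let $D,G$ be disjoint missing sets, and let $G'$ be a new copy of $G$. There is a frequent configuration on $V\cup G'$ in which $D$ and $G$ are missing sets, and whose restrictions to $V$ and to $(V\setminus G)\cup G'$ are copies of $S$.*

*Proof:* For $X\subseteq V$, put $\theta=P(V)/P(X)$, and divide $\mathcal W$ into *fibres* according to the entries indexed by $X$. Within a fibre, let $E_X$ be the set of files held by all those entries.

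By (12) with $E=E_X$, each fibre has size at most $\theta^{-d}e^{o(d)}$. There are therefore at least $P(X)^{-d}e^{-o(d)}$ fibres, which proves (i). By (12) with $E=[n]$, applied to the restricted tuples, there are at most $P(X)^{-d}e^{o(d)}$ fibres. After discarding at most half of $\mathcal W$, every fibre has size at least $\theta^{-d}e^{-o(d)}$.

For (ii), we may assume $V=X+v$ by (i). Apply (12) to the $v$-entries of one fibre, taking for $E$ the files with pattern $\sigma$ on $X$.

For (iii), take $X=V\setminus G$. Regard each pair $(w,w')$ from a common fibre as a tuple indexed by $V\cup G'$. For fixed $w$, its patterns divide $E_X$ into boundedly many cells. On each cell $E$ of positive limiting measure, (12) shows that all but a vanishing fraction of the choices of $w'$ have $\mu(B_{w'}\mid E)\le\theta+o(1)$. Since $\mu(B_{w'}\mid E_X)=\theta+o(1)$, these bounds are asymptotic equalities. So for almost all pairs, nothing is missing with probability $\theta P(V)+o(1)$, and exactly $G$ is missing with probability $\theta\Pr(S=X)+o(1)$.

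By Cauchy–Schwarz, the probability that exactly $D$ is missing, averaged over the pairs in a fibre, is at least $\Pr(S=V\setminus D)^2-o(1)$. It is thus bounded away from zero for a fixed positive fraction of the pairs. In total, at least $(\theta P(V))^{-d}e^{-o(d)}$ pairs have all these properties. Passing to a class with convergent laws proves (iii). ∎

**Lemma 7.** *Under the same assumption, a frequent configuration has a missing set of size at least $|V|/2$.*

*Proof:* We use induction on $|V|$, the empty case being trivial. Since $P(\{v\})\le\rho<1$, there is a minimal nonempty missing set $D$. By Lemma 6(i) and induction, some missing set $G$ contains at least half of $V\setminus D$. If it contains at least half of $D$, we are done.

Otherwise put $D_1=D\setminus G$, $G_1=G\setminus D$ and $V_1=V\setminus(D\cap G)$. Then $|D_1\cup G_1|\ge|V|/2$, and it suffices to show that $D_1\cup G_1$ is a missing set of the restriction to $V_1$. Both $D_1$ and $G_1$ are missing sets there. Apply Lemma 6(iii) to them, obtaining a configuration on $V_1\cup G_1'$.

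Take $v\in D_1$ and $X=(V_1\cup G_1')\setminus D_1$. Since $D_1$ is a missing set, $v$ can be missing when all of $X$ is present. By Lemma 6(ii), some outcome misses $v$ and, within $X$, misses exactly $G_1$.

On the copy $(V_1\setminus G_1)\cup G_1'$, this outcome misses a nonempty subset of $D_1$. That subset is the trace on $V_1$ of a missing set of $S$ contained in $D$. By minimality of $D$, it equals $D_1$. So our outcome misses $D_1\cup G_1$. ∎

Suppose now that $R\le R_0$ along a subsequence. Start from the configuration of Lemma 5, and restrict $t$ times to an outcome of at most half the current size. The last ground set is nonempty, so $2^t\le|V|\le R_0x^t$. For $x<2$ and large $t$ this is impossible, which proves Theorem 3. ∎

## VII. Comparison with Steiner Systems and Earlier Bounds

A Steiner system $S(d,\pi,n)$ with $\pi=n/x\ge d^2$ would have redundancy at most $2$ and excess overlap at most $(d-1)/n$. For fixed $x$ and large $d$ no such system exists, by Tits's inequality $n\ge(d+1)(\pi-d+1)$ [13]. One might still hope to retain bounded redundancy and vanishing excess overlap by allowing unequal loads and multiply covered tasks. Theorem 1 shows that this is possible exactly at prime-power gains.

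For $n\to\infty$, each step of Schönheim's recursion replaces a bound $m$ by at most $xm+1$. It therefore never certifies redundancy above $x/(x-1)$, although it approaches this value at integer gains. The refinements in [4] add a bounded amount per step and so also give bounded redundancy. Theorem 2 exceeds the limit of Schönheim's bound at every gain that is not a prime power. Theorems 1(b) and 3 give unbounded redundancy under their respective assumptions.

The optimal redundancy for growing $d$ is as follows.

| Gain $x$ | Excess overlap at most $e^{-d}$ | Arbitrary overlap |
|---|---|---|
| Prime power | Tends to $x/(x-1)$ | Tends to $x/(x-1)$ |
| Other integer | $\Omega(d)$ and $O(d^2)$ | Finite limit above $x/(x-1)$ |
| Non-integer | $\Omega(d)$ and $O(d^2)$ | $O(d\log d)$, with limit above $x/(x-1)$, possibly infinite |

These distinctions concern the number of workers. With $x=n/\pi$, we have $\pi=R^{1/d}\,n/N^{1/d}$, so in the communication cost they separate a factor $1+\Theta(1/d)$ from a factor $1+\Theta(\log d/d)$.

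## VIII. Conclusion

How closely the packing bound of [1] can be approached depends on the arithmetic of the gain. Among placements with exponentially small excess overlap, prime-power gains need only a constant factor of extra workers, while every other gain needs a factor at least linear in $d$. Among all placements, prime powers are the only gains with limiting redundancy $x/(x-1)$.

We have not closed the gap between $d$ and $d^2$, and we have not proved $R_\infty^\star(x)=\infty$ for any $x$. We conjecture that $R_\infty^\star(x)$ is finite only when $x$ is an integer.

## References

[1] J. Maheri, K. K. K. Namboodiri, and P. Elia, "Order optimal task allocation in distributed computing via interweaved cliques," arXiv:2604.18232, 2026.

[2] J. Maheri, K. K. K. Namboodiri, and P. Elia, "Universal and asymptotically optimal data and task allocation in distributed computing," arXiv:2601.05873, 2026.

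[3] J. Schönheim, "On coverings," *Pacific J. Math.*, vol. 14, 1964.

[4] D. Horsley and R. Singh, "New lower bounds for $t$-coverings," arXiv:1706.06825, 2017.

[5] D. M. Gordon, G. Kuperberg, and O. Patashnik, "New constructions for covering designs," *J. Combin. Des.*, vol. 3, 1995.

[6] P. Frankl and Z. Füredi, "Finite projective spaces and intersecting hypergraphs," *Combinatorica*, vol. 6, 1986.

[7] P. Erdős and J. Spencer, *Probabilistic Methods in Combinatorics*. Academic Press, 1974.

[8] J. Geelen, J. P. S. Kung, and G. Whittle, "Growth rates of minor-closed classes of matroids," *J. Combin. Theory Ser. B*, vol. 99, 2009.

[9] B. Chor and O. Goldreich, "On the power of two-point based sampling," *J. Complexity*, vol. 5, 1989.

[10] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

[11] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel J. Math.*, vol. 2, 1964.

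[12] H. H. Crapo and G.-C. Rota, *On the Foundations of Combinatorial Theory: Combinatorial Geometries*. MIT Press, 1970.

[13] J. H. van Lint and R. M. Wilson, *A Course in Combinatorics*, 2nd ed. Cambridge University Press, 2001, ch. 19.

[14] P. Dembowski and A. Wagner, "Some characterizations of finite projective spaces," *Arch. Math.*, vol. 11, 1960.

[15] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.
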